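# Stochastic Path Problems with Hidden States and No Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic path (SP) problems in which the agent receives observations but never sees the state. We make no observability assumption, we allow policies that never terminate, and the agent cannot reset. Let $D$ be the worst-case expected time to terminate for an agent that knows the model and its starting state. Our main result is a single policy that terminates in every finite instance within $\tilde O(D^2)$ expected steps. The size of the instance affects only the constant and the power of the logarithm. We use this result to obtain regret $\tilde O(T_\star^{3/2}\sqrt K+T_\star^2)$ over $K$ episodes with signed rewards, where $T_\star$ bounds the duration of optimal play. Finally, we show that no bound with a fixed exponent holds if the number of hidden states is replaced by the rank of the system.

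## 1 Introduction

Consider a program that must bring a faulty machine back into service. It can issue commands and read sensors, but the sensors may say almost nothing about the machine's condition. The job ends only when the machine works again. A poor strategy may never finish, and the program cannot abandon an attempt and start over from a known state.

This is a stochastic path problem in the sense of Dann, Wei and Zimmert (2023), except that the state is hidden. Their motivating example, a user with an internal state, is naturally of this kind. They also show how to drop the assumption that all policies terminate. We ask what can be learned when the state is hidden *and* that assumption is dropped.

Even finishing the first episode is a problem. Take a chain of $S$ states in which one action advances with probability $1/n$ and the other returns to the start. An informed agent needs $Sn$ steps, while random play needs about $n^S$. Trying the best policy of every model in a fine grid also gives an exponent that grows with $S$. We show that this growth can be avoided. Our contributions are:

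1. We give one policy that terminates in every finite instance within $\tilde O(D^2)$ expected steps, without knowing $D$ or $S$.
2. We give $\tilde O(\sqrt K)$ regret bounds for hidden-state SP, including stochastic shortest path (SSP), with a fixed power of $T_\star$. Up to an additive term that depends on the instance, the optimal rate $T_\star\sqrt K$ is attained.
3. When all policies terminate, we recover the leading term $R\sqrt K$ of Dann et al., with polylogarithmic dependence on the episode length.
4. We show that systems of rank $3m+1$ can require $\Omega(D^{m/3})$ steps. So no argument that uses only low rank can prove our results.

The results are information-theoretic. The algorithms use exhaustive search, and the hidden constants and powers of logarithms grow very quickly with the size of the instance.

**Table 1.** Overview of bounds for instances of fixed size. See Section 2 for definitions.

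| Setting | Quantity | Bound | Source |
|---|---|---|---|
| Observed states, unit costs | regret | $\tilde\Theta(T_\star\sqrt K)$ | Rosenberg et al. (2020); Tarbouriech et al. (2021) |
| Hidden states, reset every $H$ steps | Bayesian regret | $\tilde O(H^2\sqrt{(ZA)^HK})$ | Tang et al. (2023) |
| Hidden states, no resets | time to terminate | $\tilde O(D^2)$ | Theorem 2 |
| Hidden states, no resets | regret | $\tilde O(T_\star^{3/2}\sqrt K+T_\star^2)$ or $\tilde O(T_\star\sqrt K+T_\star^2/p_\star)$ | Theorem 4 |
| Hidden states, all policies terminate | regret | $\tilde O(R\sqrt K)+2R/p_\star^2$ | Theorem 5 |
| Rank $3m+1$ | time to terminate | $\Omega(D^{m/3})$ **(lower bound)** | Theorem 3 |

**Related work.** With observed states, near-optimal regret is known for SSP (Rosenberg et al., 2020; Tarbouriech et al., 2021) and for signed rewards (Dann et al., 2023). With hidden states, polynomial guarantees usually assume resets together with revealing observations (Jin et al., 2020; Liu et al., 2022), well-conditioned predictive representations (Liu et al., 2023), or states revealed in hindsight (Lee et al., 2023).

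Without such conditions, Tang et al. (2023) obtain regret exponential in the horizon and show that this is necessary for time-varying kernels. Combination locks (Krishnamurthy et al., 2016) force our constants to be exponential in $S$. The closest work without resets is Even-Dar, Kakade and Mansour (2005), whose rate is exponential in a horizon time of the optimal policy.

Several of our tools have earlier sources. Lemma 12 is a multiplicative form of the coin theorem for bounded-width branching programs (Brody and Verbin, 2010; Steinberger, 2013). Lemma 9 uses the sequential test of Wald (1945), and it tracks sets of possible states in the spirit of Chatterjee, Saona and Ziliotto (2019). Lemma 13 is phased elimination for misspecified linear bandits (Lattimore et al., 2020).

## 2 Preliminaries

An instance has finite sets of hidden states $\mathcal S$, actions $\mathcal A$ and observations $\mathcal Z$, of sizes $S$, $A$ and $Z$. It also has a terminal state $g$. A *kernel*, or *model*, $\theta$ assigns to each $(s,a)$ a distribution on $(\mathcal Z\times\mathcal S)\cup\{g\}$. The true kernel $\theta^\star$ is unknown.

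After each action the agent sees either an observation or termination. The reward is a known function of the action and of what is seen, with values in $[-1,1]$. A policy maps action–observation histories to actions. We write $\tau$ for the number of steps until termination, and define
$$D=\max_s\inf_\pi\mathbb E^\pi_s[\tau].$$

The regret bounds of Theorem 4 use a hidden-state version of the weakened properness assumption of Dann et al.

**Assumption 1.** For every distribution of the starting state, some policy maximizes the expected total reward among policies with $\mathbb E[\tau]<\infty$, and has $\mathbb E[\tau]\le T_\star$.

This implies $D\le T_\star$. Other policies may run forever.

For $\mathcal R\subseteq\mathcal S$, a run *exits $\mathcal R$ at $(t,s)$* if its first state in $\mathcal S\setminus\mathcal R$ is $s$, reached at step $t$. Termination is not an exit.

**Definition.** For each $\mathcal R\ni s_{\rm init}$ that can be exited from the initial state $s_{\rm init}$, take the largest probability of exiting at $(t,s)$, over all policies, all $s$ and all $t\le ST_\star$. Let $p_\star$ be the smallest of these numbers, or $1$ if there is no such set.

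A set that can be exited can be exited within $S$ steps, so $p_\star>0$ in every instance.

### 2.1 Learning protocol

The learner plays $K$ episodes. Each starts at $s_{\rm init}$ and ends only at $g$. With $V^\star$ the optimal value at $s_{\rm init}$,
$$\mathrm{Reg}_K=KV^\star-(\text{total reward collected}).$$

### 2.2 Notation

Constants in $O(\cdot)$ may depend on $S,A,Z$ and on nothing else. The algorithms take an integer $T$ and a confidence level $\delta$. Let $\iota$ be the larger of $\lceil\ln(TK/\delta)\rceil$ and a sufficiently large constant. The notation $\tilde O(\cdot)$ hides a factor $\iota^{O(1)}$. Put $H=20T\iota$ and $\kappa=2^{-15\iota}$.

Let $\Theta$ be the set of kernels whose entries are all positive integer multiples of $\kappa$. Then $\ln|\Theta|=O(\iota)$. Rounding $\theta^\star$ gives $\theta^\circ\in\Theta$ with entrywise error $O(\kappa)$. By coupling, for every policy and starting state,
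$$\text{the laws of the first }e^{2\iota}\text{ steps under }\theta^\star\text{ and }\theta^\circ\text{ are within }e^{-7\iota}\text{ in total variation.}\tag{1}$$

A subset of $\mathcal C\subseteq\Theta$ is *large* if it has at least $\iota^{-O(1)}|\mathcal C|$ elements. For a vector or matrix, $\operatorname{osc}$ denotes the largest entry minus the smallest.

## 3 An Algorithm for Reaching the Terminal State

Our upper bounds rest on one structural fact. Any set of models either contains a large group that behaves alike, or contains several large groups of which the true system must contradict at least one.

**Proposition 1.** Let $\mathcal C\subseteq\Theta$ be nonempty, let $s_0\in\mathcal S$, and let $p\in[e^{-2\iota},1]$. At least one of the following exists.

*A challenge:* large subsets $\mathcal B_1,\dots,\mathcal B_m$ with $m=S2^S$, a policy of $\tilde O(T)$ steps, and observable events $E_1,\dots,E_m$, such that:

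- (a) under every $\theta\in\mathcal B_j$, the event $E_j$ has probability at least $p/8$ from $s_0$;
- (b) for every kernel on $\mathcal S$, there is a $j$ such that $E_j$ has probability at most $e^{-6\iota}$ from every starting state.

*A cluster:* a large subset $\mathcal B$ and a set $\mathcal R\ni s_0$, such that for every deterministic policy $\pi$ started at $s_0$:

- (c) under every $\theta\in\mathcal B$, each exit from $\mathcal R$ at $(t,s)$ with $t\le H$ has probability at most $p/2$;
- (d) for every function $Y\in[-1,1]$ of what is seen in the first $H$ steps, the map
$$f(\theta)=\mathbb E^\pi_\theta[Y\,\mathbf 1\{\text{no exit from }\mathcal R\text{ in }H\text{ steps}\}]$$
varies by at most $0.1$ on $\mathcal B$, and is within $e^{-7\iota}$ on $\mathcal B$ of a polynomial in $\theta$ of degree $\iota^{O(1)}$.

**Proof sketch.** We induct on the number $k$ of hidden states that a path may occupy at each step. Suppose the models agree for $k-1$. Then, for $k$, their likelihood ratios hardly depend on the first and last hidden states (Lemma 8), so the agent can compute them.

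Now count how often these ratios move by a small fixed amount. If the count is polylogarithmic, a small partition makes the models agree for $k$ (Lemmas 6 and 7). Otherwise there is a test that separates two large groups and can be repeated immediately (Lemma 9). A system with $S$ states can consistently imitate only boundedly many groups under such tests, which gives a challenge. The full proof is in Appendix A. ∎

Without resets, the agent does not know whether it is at $s_0$, so a failed challenge proves nothing by itself. Algorithm 1 therefore nests the proposition once for each possible current state.

> **Algorithm 1: Escape**
>
> Set $p=1/(5SH)$ and $n_0=2\lceil\iota^2/p\rceil$. Let $\mathcal C$ be the set of models in $\Theta$ under which, from each state, some policy terminates within $H$ steps with probability at least $0.9$. Repeat:
>
> 1. Build a tree of depth $S$ with root $\mathcal C$. At each node of depth $i-1$, apply Proposition 1 to the node's set, with $s_0$ the $i$-th state.
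>    - A challenge gives children $\mathcal B_j$, on edges labelled $E_j$. The node's policy is that of the challenge.
>    - A cluster gives one child $\mathcal B$. The node's policy is a deterministic $H$-step policy that terminates from $s_0$ with probability at least $0.9$ under some model in $\mathcal B$.
> 2. Play a batch of $n_0$ rounds. In each round, pick one of the $J=O(1)$ internal nodes uniformly, run its policy from the current state, and record which of its events occur.
> 3. If fewer than $n_0/(8J)$ rounds terminated, remove from $\mathcal C$ every leaf for which no event on its path was recorded.
>
> A *call* ends when $g$ is reached. The next call resumes the current batch.

**Theorem 2.**

(i) Let $T\ge D$. With probability at least $1-\delta/2$, for all $n\le K$, the first $n$ calls of Algorithm 1 take $\tilde O(nT+T^2)$ steps in total. The starting states of the calls are arbitrary.

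(ii) There is a randomized policy, depending only on $\mathcal A$ and $\mathcal Z$, such that in every finite instance and from every state,
$$\mathbb E[\tau]\le C\,D^2\ln^C(eD),\qquad C=C(S,A,Z).$$

The proof is in Appendix B.

### 3.1 Lower bound

Say that an instance has *rank* at most $r$ if some $r$-dimensional space of functions on $\mathcal S$ contains the constants and is invariant under every matrix $\theta^\star(o,\cdot\mid\cdot,a)$. This is the parameter used by predictive state methods. It cannot replace $S$ in Theorem 2.

**Theorem 3.** For every $m$ there is $c_m>0$ such that the following holds for arbitrarily large $T$. Every policy has $\mathbb E[\tau]\ge c_mT^{m/3}$ on some instance with $m+2$ actions, one observation, rank at most $3m+1$ and $D\le T$.

The proof is in Appendix C.

## 4 Regret for Stochastic Path with Hidden States

Algorithm 1 lets us end an episode at an amortized cost of $\tilde O(T)$ steps. Fix $W=\tilde O(T)$ such that $W\ge H$, every challenge lasts at most $W$ steps, and the bound in Theorem 2(i) is at most $W(n+T)$.

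> **Algorithm 2: Learning hidden-state SP** (input $p$)
>
> Whenever a policy below stops before termination, finish the episode by calling one persistent copy of Algorithm 1.
>
> **Stage I.** Set $\mathcal C=\Theta$. While $\mathcal C\neq\emptyset$, apply Proposition 1 with $s_0=s_{\rm init}$.
> - Given a cluster, store it and remove it from $\mathcal C$.
> - Given a challenge, play it for $\lceil\iota^2/p\rceil$ episodes. Remove each $\mathcal B_j$ whose event never occurred.
>
> **Stage II.** Let $Y$ be the reward of the first $H$ steps, minus $W$ if the episode has not ended by then. For each deterministic $H$-step policy $\pi$, let $\phi(\pi)$ list the coefficients of the polynomials given by (d) for $Y/(2W)$, over all stored clusters. Run the linear bandit algorithm of Lemma 13 with features $\phi$ and payoff $Y$.

**Theorem 4.** Suppose Assumption 1 holds and $T\ge T_\star$. With probability at least $1-\delta$, Algorithm 2 with $p=(TK)^{-1/2}$ ensures
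$$\mathrm{Reg}_K=\tilde O\big(T^{3/2}\sqrt K+T^2\big).$$
With $p=K^{-1/2}$, it instead ensures
$$\mathrm{Reg}_K=\tilde O\big(T\sqrt K+T^2/p_\star\big).$$

Neither choice requires knowing $p_\star$. The leading term of the second bound matches the $\Omega(T_\star\sqrt K)$ lower bound for observed states and unit costs (Rosenberg et al., 2020).

If all policies terminate, the leading term scales with the return, in which rewards of opposite sign can cancel.

**Theorem 5.** Suppose every policy has $\mathbb E_s[\tau]\le T$ for all $s$. Suppose also that the total reward of every policy from $s_{\rm init}$ has second moment at most $R^2$, where $R\ge1$. There is an algorithm, given $R$ and $T$, with
$$\mathbb E[\mathrm{Reg}_K]\le\tilde O(R\sqrt K)+2R/p_\star^2.$$

Both proofs are in Appendix B.

## 5 Conclusions and Open Problems

We have shown that an unknown system with finitely many hidden states can be driven to its terminal state, and then controlled with $\tilde O(\sqrt K)$ regret, without resets or informative observations. The cost is a fixed power of the informed time, up to logarithms.

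Two gaps remain. We do not know whether $D^2$ can be improved to $D$, or whether the worst-case $T_\star^{3/2}$ can be improved to $T_\star$. Both losses arise because a challenge must guess the step at which a rarely visited state is entered. It is also open how the power of the logarithm must depend on $S$.

## Appendix A. Challenges and Clusters

Let $L=\iota^{C_0}$, where the integer $C_0\ge2$ is large compared with the exponents that Lemmas 6 and 12 supply below. Put
$$\epsilon=L^{-3},\qquad\omega=L^{-8},\qquad G=L^{-9},\qquad\rho_k=e^{-(S+1-k)\iota^2}.$$
A nonempty set $\mathcal R\subseteq\mathcal S$ is fixed until Section A.5.

### A.1 Words and tight sets

A *word* of length $n$ is a sequence $u=(U_0,a_1,o_1,U_1,\dots,a_n,o_n,U_n)$ with nonempty sets $U_t\subseteq\mathcal R$. Its *width* is $\max_t|U_t|$. The subword between times $i$ and $j$ is $u[i,j]$. Words have length at most $H$, except for the concatenations in the proof of Lemma 9.

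Let $M_\theta(u)$ be the following $U_0\times U_n$ matrix. Its $(x,y)$ entry is the probability, starting at $x$ and playing $a_1,\dots,a_n$, of seeing $o_1,\dots,o_n$, being in $U_t$ after each step $t$, and ending at $y$. The *mass* $\mu_\theta(u)$ is the sum of its entries. Thus
$$M_\theta(uv)=M_\theta(u)M_\theta(v),\qquad\mu_\theta(uv)\le\mu_\theta(u)\mu_\theta(v).$$

A *plan* fixes $U_0$ and extends a word deterministically. It either stops or chooses an action, and after the observation it chooses the next set. A set $\mathcal F$ of words is *admissible* if a single plan can stop at each of them. In that case $\mu_\theta(\mathcal F)\le S$. Prefixes cut from $\mathcal F$ by a stopping rule form an admissible set, and so do the continuations of a fixed prefix.

With logarithms taken entrywise, define
$$\Delta_{\mathcal C}(u)=\max_{\theta,\theta'\in\mathcal C}\ \max_{i<j}\ \big\|\ln M_{\theta'}(u[i,j])-\ln M_\theta(u[i,j])\big\|_\infty .$$
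Here the norm is the largest absolute entry. This quantity is subadditive under concatenation and does not increase on passing to a subword. Let $N_{\mathcal C}(u)$ be the largest number of non-overlapping subwords with $\Delta_{\mathcal C}\ge\epsilon$. Cutting greedily from the left attains this number.

A set $\mathcal C$ is *$0$-tight* if corresponding entries of its kernels agree within a factor $e^G$. It is *$k$-tight* if, in addition, for every $\theta\in\mathcal C$ and every admissible $\mathcal F$ of width at most $k$,
$$\mu_\theta\{u\in\mathcal F:\Delta_{\mathcal C}(u)>G\}\le\rho_k .$$
Tightness passes to subsets.

### A.2 Polynomial approximation

**Lemma 6.** For each constant $c$ there is a constant $C$ with the following property. For every $\theta_0\in\Theta$ and every word $u$, there is a matrix $\Pi_u(\theta)$ of polynomials of degree at most $\iota^C$ such that, entrywise,
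$$|\Pi_u(\theta)-M_\theta(u)|\le e^{-c\iota}M_\theta(u)$$
whenever $\theta\in\Theta$ and $\Delta_{\{\theta_0,\theta\}}(u)\le\iota^{-C}$.

*Proof.* We induct on the *inner width* $k=\max_{0<t<n}|U_t|$, for all $c$ at once. If $k=0$, then $n\le1$ and the entries have degree at most one. Otherwise, take $c'$ large in terms of $c$, and choose $C$ last. Write $\Delta=\Delta_{\{\theta_0,\theta\}}$.

Put $h_t=M_{\theta_0}(u[t,n])\mathbf 1$ and
$$P_{i,j}(x,y)=M_{\theta_0}(u[i,j])_{xy}\,h_j(y)/h_i(x).$$
These are the transition matrices of a Markov chain on the sets $U_t$. The entries of each $h_t$ are within a factor $1/\kappa$ of one another, so $P_{i,j}\ge\kappa^2$ for $i<j$. Define $P'$ from $\theta$ in the same way. Then $P'_{i,j}$ and $P_{i,j}$ agree within a factor $e^{3\Delta(u)}$.

*Tubes.* A tube of this chain (see Appendix D) is a word $w$ whose first and last sets are singletons. Call it *heavy* if $P(w)\ge e^{-c'\iota}$, and *light* otherwise. By Lemma 12, heavy tubes have $P'(w)\le1.1P(w)$, and light tubes have $P'(w)\le3e^{-c'\iota}$.

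Each matrix entry of a subword of $w$ is again a tube. Its probability is at least $\kappa^4P(w)/S$, because changing an endpoint costs at most a factor $\kappa^2$. Lemma 12 therefore gives $\Delta(w)\le\iota^{O(1)}\Delta(u)$ for every heavy $w$.

*Short intervals.* Call $[i,j]$ *short* if $j=i+1$, or if two rows of $P_{i,j-1}$ are more than $1/2$ apart in total variation. In the second case there is a set $E$ such that $X_t(x)=P_{t,j-1}(x,E)$ satisfies $\operatorname{osc}X_i>1/2$. Along the chain, $X_t$ is a martingale. Its maximum over states does not decrease with $t$, and its minimum does not increase. With $b=\min X_i<1/2$, the sets
$$U_t^-=\{X_t<b+1/2\},\qquad U_t^+=\{X_t>b\}$$
are therefore proper subsets of $U_t$ for $i<t<j$.

Cut each path from time $i$ to time $j$ at the first later time it is outside $U^-$, then at the next time it is outside $U^+$, and so on. The pieces lie in tubes of inner width at most $k-1$. Apart from the first piece, each $U^-$ piece starts with $X\le b$. By the maximal inequality, it ends before time $j$ with $P$-probability at most $b/(b+1/2)\le1/2$. This event is a union of at most $SH$ tubes, so its $P'$-probability is at most $0.6$.

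Discard the paths that have a light piece or more than $4c'\iota+4$ pieces. Their $P'$-probability is $O(H^2e^{-c'\iota})$. Since $P'_{i,j}\ge\kappa^2$, this changes $M_\theta(u[i,j])$ by a relative error $O(H^2\kappa^{-2}e^{-c'\iota})$. What remains is a sum of products of $O(\iota)$ heavy tubes, over an index set that does not depend on $\theta$. The induction hypothesis now proves the claim for short intervals.

*The whole word.* Cut $[0,n]$ greedily into maximal short intervals. On each interval but the last, the rows of $P$ are within $1/2$ in total variation, so those of $P'$ are within $0.6$. If there are $O(c'\iota)$ intervals, multiply their approximations. Otherwise, group them into $r\ge3$ blocks, each containing between $4c'\iota$ and $8c'\iota$ intervals.

Under either model, the matrix $M_i$ of each block is then of rank one up to relative error $\kappa^{-2}e^{-c'\iota}$. For positive rank-one matrices and any states $x_0,\dots,x_r$,
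$$(M_1\cdots M_r)_{x_0x_r}=\frac{\prod_{i=1}^{r-1}(M_iM_{i+1})_{x_{i-1}x_{i+1}}}{\prod_{i=2}^{r-1}(M_i)_{x_{i-1}x_i}}.$$
So, up to relative error $O(H\kappa^{-2}e^{-c'\iota})$, each entrywise ratio $M_\theta(u)/M_{\theta_0}(u)$ equals $\exp(\sum_l\pm\ln q_l)$. There are at most $2H$ ratios $q_l$. Each comes from one or two blocks, so each is approximated by a polynomial of degree $\iota^{O(1)}$.

Since $\Delta(u)$ is small, $q_l\in[0.9,1.1]$ and the whole sum lies in $[-1,1]$. Replacing $\ln$ and $\exp$ by Taylor polynomials of degree $O(c'\iota)$ finishes the proof. ∎

**Lemma 7.** For $\zeta=L^{-O(1)}$, every $\mathcal C\subseteq\Theta$ has a partition into $L^{O(1)}$ sets, called *$\zeta$-cells*, such that each cell $\mathcal X$ has $\Delta_{\mathcal X}(u)\le\zeta$ whenever $\Delta_{\mathcal C}(u)\le2\epsilon$. If $\mathcal C$ is $0$-tight, then for all words,
$$\Delta_{\mathcal X}(u)\le(N_{\mathcal C}(u)+1)\,\zeta.\tag{2}$$

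*Proof.* Fix $\theta_0\in\mathcal C$ and apply Lemma 6 with $c=10$. Consider the polynomials $\Pi_u(\theta)_{xy}/M_{\theta_0}(u)_{xy}$ over all nonempty $u$ with $\Delta_{\mathcal C}(u)\le2\epsilon$. On $\mathcal C$ they take values in $[1/2,2]$. They have $d=O(1)$ variables, so they span a space of dimension $r=L^{O(1)}$.

Choose $r$ of them of maximal volume. By Cramer's rule, each of the others is a combination of these with coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch and Kleinberg, 2004). Partition $\mathcal C$ by rounding the $r$ chosen values to multiples of $\zeta/(8r)$. Within a cell, every polynomial of the family varies by at most $\zeta/8$, so $\Delta_{\mathcal X}(u)\le\zeta$.

To count the cells we use the bound of Warren (1968) and Pollack and Roy (1993): $M\ge d$ real polynomials of degree at most $e_0$ in $d$ variables realize at most $(8e\,e_0M/d)^d$ sign patterns. Here $M=O(r^2/\zeta)$, which gives $L^{O(1)}$ cells.

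For (2), greedy cutting splits $u$ into at most $N_{\mathcal C}(u)+1$ pieces, each with $\Delta_{\mathcal C}\le\epsilon+G$. ∎

### A.3 Likelihood ratios forget the hidden endpoints

For a pair $\theta,\theta'$, write $\Delta=\Delta_{\{\theta,\theta'\}}$ and $\Lambda(v)=\ln M_{\theta'}(v)-\ln M_\theta(v)$. Call a word *flat* if $\operatorname{osc}\Lambda(v)\le\omega$ for each nonempty subword $v$ with $\Delta(v)\le1$.

**Lemma 8.** Let $\theta,\theta'$ belong to a $(k-1)$-tight set. In any admissible set of width at most $k$, the words that are not flat have $\mu_\theta$-mass at most $e^{O(\iota)}\rho_{k-1}$.

*Proof.* For a starting time $t_0$, put $\alpha_t=\mathbf 1^\top M_\theta(u[t_0,t])$. Define $\alpha'_t$ from $\theta'$, and let $\lambda_t=\ln\alpha'_t-\ln\alpha_t$. For $t_0<t_1<t_2$, form a *thin word* $w$ from $u[t_1,t_2]$ by deleting from each $U_t$ the first minimizer of $\lambda_t$. Form another using maximizers. We ignore thin words that contain an empty set.

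Let $\xi=\kappa^2G/(20H)$. Call $u$ *regular* if every such thin word satisfies
$$\Delta(w)\le G\qquad\text{or}\qquad\mu_\theta(w)+\mu_{\theta'}(w)\le\xi\,\mu_\theta(u[t_1,t_2]).\tag{3}$$

Fix $t_0,t_1,t_2$, the type of thin word, and the prefix $u[0,t_1]$. The thin words then form an admissible set of width at most $k-1$. By tightness, the pieces $u[t_1,t_2]$ that violate (3) have mass at most $2\rho_{k-1}/\xi$. Summing over prefixes, suffixes, times and types, the irregular words have mass at most $4S^2H^3\rho_{k-1}/\xi$. It remains to show that regular words are flat.

Take a subword $v$ with $\Delta(v)\le1$, and count time from its start $t_0=0$. Fix $i<t$ and $y\in U_t$. Split the paths contributing to $\alpha_t(y)$ by the last time $l\in(i,t)$ at which they visit the chosen minimizer, with $l=i$ if there is none. From time $l+1$ to time $t-1$, such paths follow a thin word $w$.

Suppose $t-l\le2$ or $\Delta(w)\le G$. Then the ratio of this class's contributions under $\theta'$ and $\theta$ is at most
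$$\exp\Big(3G+\max\big\{\max\lambda_i,\ \max_{i<l'<t}\min\lambda_{l'}\big\}\Big).$$

Otherwise the second alternative in (3) holds. All kernel entries are at least $\kappa$, so
$$\alpha_t(y)\ge\kappa^2\|\alpha_{l+1}\|_1\,\mu_\theta(v[l+1,t-1]).$$
Since $\Delta(v)\le1$, the class contributes at most a fraction $e^2\xi/\kappa^2$ of the total under either model. All such classes together contribute at most a fraction $G/2$.

Hence the hypothesis of Lemma 11 holds with $\Gamma=4G$. The same argument with maximizers gives it for $-\lambda$. So $\operatorname{osc}\lambda_t\le12G$ for all $t$.

Now consider the backward chain with transitions
$$P_t(y,x)=\alpha_{t-1}(x)\,M_\theta(v[t-1,t])_{xy}/\alpha_t(y).$$
Its entries are at least $\kappa^2$, and they agree within a factor $e^{14G}$ with those defined from $\theta'$. Over the whole of $v$, of length $n$, its transition probability from $y$ to $x$ is $M_\theta(v)_{xy}/\alpha_n(y)$. Lemma 12 gives $|\Lambda(v)_{xy}-\lambda_n(y)|\le\iota^{O(1)}G$. Therefore $\operatorname{osc}\Lambda(v)\le LG=\omega$. ∎

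### A.4 Repeatable tests

A *test* for two sets of models $\mathcal X,\mathcal B$ consists of a nonempty family $\mathcal W$ of nonempty subsets of $\mathcal R$, and a policy of $L^{O(1)}H$ steps for each $U\in\mathcal W$. The policy outputs a verdict and a set $U'\in\mathcal W$. We require the following for every model in $\mathcal X\cup\mathcal B$ and every starting state in $U$. With probability at least $1-1/L$, the run does not terminate, the verdict names the model's set, and the final state lies in $U'$.

**Lemma 9.** For each $B=L^{O(1)}$ there are $Q,n_1=L^{O(1)}$ with the following property. Let $\mathcal C$ be $0$-tight, let $\theta,\theta'\in\mathcal C$, and let $n\ge n_1$. Suppose $\mathcal F$ is admissible, $\mu_\theta(\mathcal F)\ge e^{-(S+1)\iota^2}$, and every $u\in\mathcal F$

- is flat,
- has $n$ non-overlapping subwords with $\Delta\ge\epsilon/4$, and
- has $N_{\mathcal C}(u)\le Bn$.

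Then, for $\zeta\le G/(Q+1)$, the $\zeta$-cells of $\mathcal C$ that contain $\theta$ and $\theta'$ have a test.

*Proof.* Put $j=2^S$, $Q=8jBG^{-j}$ and $n_1=8j(S+2)\iota^2G^{-j}$. A *segment* is a word with $\Delta\ge\epsilon/4$ that has no proper prefix with this property. It is *useful* if it is flat and has $N_{\mathcal C}\le Q$. Each word of $\mathcal F$ begins with $n$ consecutive segments, of which at most $Bn/Q$ are not useful. We say that a run *completes* a word if it produces that word while the hidden state stays in the word's sets.

*Step 1: a safe stretch.* Let $\mathcal W_i$ be the family of nonempty sets $U$ with this property: some plan completes $i$ consecutive useful segments with $\theta$-probability at least $1-G^i$, from every state in $U$. We claim that $\mathcal W_j\ne\emptyset$.

Suppose not. Run the plan of $\mathcal F$ and group its segments into blocks of $j$. Give a block weight $1$ if it is completed with all segments useful, weight $1/2$ if it is otherwise completed, and weight $0$ if it is not completed. Given the past and the hidden state, each block has expected weight at most $1-G^j/2$. Taking the expectation of the product of the weights gives
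$$e^{-(S+1)\iota^2}\,2^{-Bn/Q}\le S(1-G^j/2)^{\lfloor n/j\rfloor}\le Se^{-G^jn/(4j)}.$$
This is false for $n\ge n_1$.

*Step 2: repeating it.* We have $\mathcal W_1\supseteq\dots\supseteq\mathcal W_j\ne\emptyset$, and there are fewer than $j$ nonempty sets. So $\mathcal W_i=\mathcal W_{i+1}=:\mathcal W$ for some $i$.

For $U\in\mathcal W$, a *trial* runs the plan witnessing $U\in\mathcal W_{i+1}$ until its first segment ends, for at most $H$ steps. Let $U'$ be the set of states in the last set of this segment from which the rest of the plan succeeds with probability at least $1-G^i$. If $U'$ is nonempty, it belongs to $\mathcal W$. The trial outputs $U'$, or an arbitrary member of $\mathcal W$ if it obtains no such set.

The trial *succeeds* if it completes a useful segment and ends in $U'$. By Markov's inequality, it fails with $\theta$-probability at most $G^{i+1}/G^i=G$ from every $s\in U$.

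Split the failure event by the last step before failure. Its probability is a sum of terms $M_\theta(v)_{sx}$ times one kernel entry, where $v$ is a proper prefix of a segment. Under $\theta'$, each term grows by a factor of at most $e^{\epsilon/4+G}$. So the trial fails with $\theta'$-probability at most $2G$.

*Step 3: a biased sign.* Let $\beta=\epsilon/16$ and $\ell(v)=\ln(\mu_{\theta'}(v)/\mu_\theta(v))$. This number lies between the smallest and largest entries of $\Lambda(v)$. By flatness, a useful segment has a subword on which all entries of $\Lambda$ have the same sign and magnitude at least $4\beta-\omega$. Hence some prefix has $|\ell|\ge\beta$. Let $\sigma\in\{+,-\}$ be the sign of $\ell$ at the first such prefix. All entries of $\Lambda$ on that prefix are within $2\omega$ of $\sigma\beta$.

Fix $s\in U$. Let $q_\pm$ and $q'_\pm$ be the probabilities, under $\theta$ and $\theta'$, of completing such a prefix with each sign. Then
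$$q_++q_-=1-O(G),\qquad q'_++q'_-=1-O(G),\qquad q'_\pm=e^{\pm\beta+O(\omega)}q_\pm .$$
Solving these relations, both $q_-$ and $q'_+$ equal $e^\beta/(1+e^\beta)+O(\omega/\beta)$. Since $\omega\ll\beta^2$, this is at least $1/2+\beta/5$.

By (2), replacing a model by another in its cell changes the probabilities of useful segments by a factor of at most $e^G$. So, throughout each of the two cells, a trial succeeds with probability at least $1-3G$. It succeeds with that cell's sign ($-$ for $\theta$, $+$ for $\theta'$) with probability at least $1/2+\beta/8$.

Run $L^7$ trials, passing on the output sets, and take the majority sign. By Azuma's inequality, the error probability is at most $3GL^7+e^{-\Omega(L)}\le1/L$. ∎

**Lemma 10.** Every nonempty $\mathcal C\subseteq\Theta$ has a large $S$-tight subset, or two large subsets that have a test.

*Proof.* Rounding the logarithms of the kernel entries to multiples of $G$ gives a large $0$-tight subset. So it suffices to show that a $(k-1)$-tight set $\mathcal C_0$ has a large $k$-tight subset, or two large subsets with a test.

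We choose the parameters in order. Let $B_1$ bound the number of $(\epsilon/4)$-cells in Lemma 7. Take $Q,n_1$ from Lemma 9 with $B=6B_1$. Put $n_2=3B_1n_1$ and $\zeta=G/(Q+n_2)$. Let $B_2$ bound the number of $\zeta$-cells.

Let $n(\mathcal C)$ be the least $n\ge1$ such that every admissible set of width at most $k$ on which $N_{\mathcal C}\ge n$ has mass at most $\rho_k$, under every $\theta\in\mathcal C$. Then $n(\mathcal C)\le H+1$.

Given $\mathcal C_i$, let $\mathcal C_{i+1}$ be the union of its $\zeta$-cells of size at least $|\mathcal C_i|/(LB_2)$. This keeps at least a fraction $1-1/L$ of the models. For some $i=O(\iota)$ we have $n(\mathcal C_{i+1})>n(\mathcal C_i)/2$, and then $|\mathcal C_i|\ge|\mathcal C_0|/2$. Write $n=n(\mathcal C_i)$.

If $n\le n_2$, the largest $\zeta$-cell of $\mathcal C_i$ is $k$-tight by (2).

Otherwise, there are $\theta\in\mathcal C_{i+1}$ and an admissible set $\mathcal F$ of width at most $k$, with $\mu_\theta(\mathcal F)>\rho_k$ and $N_{\mathcal C_{i+1}}\ge n/3$ on $\mathcal F$. The words with $N_{\mathcal C_i}\ge2n$ have mass at most $\rho_k^2$, as we see by cutting after the $n$-th greedy piece. Remove them.

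Choose a representative of each $(\epsilon/4)$-cell of $\mathcal C_{i+1}$. Each full greedy piece $v$ for $\mathcal C_{i+1}$ has $\epsilon\le\Delta_{\mathcal C_{i+1}}(v)\le2\epsilon$. So some model differs from $\theta$ by at least $\epsilon/2$ on $v$, and its representative $\theta'$ has $\Delta_{\{\theta,\theta'\}}(v)\ge\epsilon/4$. By the pigeonhole principle, one representative $\theta'$ does this on at least $n/(3B_1)$ pieces, for words of total mass at least $\rho_k/(2B_1)$.

By Lemma 8, the flat words among these have mass at least $\rho_k/(4B_1)$. Lemma 9, applied to $\mathcal C_i$, gives a test for the $\zeta$-cells of $\theta$ and $\theta'$. Both cells are large, because $\theta,\theta'\in\mathcal C_{i+1}$. ∎

### A.5 Proof of Proposition 1

We maintain a large subset $\mathcal X_0\subseteq\mathcal C$ and a set $\mathcal R\ni s_0$ with the following property. For each $s\in\mathcal R$, some policy is at $s$ after a fixed number of steps, at most $H$, with probability at least $p/4$ under all models in $\mathcal X_0$. Initially $\mathcal X_0=\mathcal C$ and $\mathcal R=\{s_0\}$.

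Apply Lemma 10 repeatedly. At step $i$, it gives either a large $S$-tight subset of $\mathcal X_{i-1}$, or large subsets $\mathcal X_i,\mathcal B_i\subseteq\mathcal X_{i-1}$ with a test. Stop at a tight set or after $m2^{2^S}$ steps.

*Case 1: no tight set is found.* Then $m$ of the tests share the same family $\mathcal W$. Renumber them $1,\dots,m$ in order, so that $\mathcal B_j\subseteq\mathcal X_i$ for $i<j$. A *query* runs these tests in order, passing on the output sets. It stops at the first test $j$ whose verdict is $\mathcal B_j$, and answers $j$. Under a model in $\mathcal B_j$, and from a state in its input set, a query answers $j$ and ends in its output set with probability at least $1-m/L$.

Fix $U\in\mathcal W$ and $s\in U$. The challenge runs the policy that leads to $s$, and then makes $10\iota$ consecutive queries, the first with input $U$. Let $E_j$ be the event that all of them answer $j$. Property (a) holds because $10\iota m/L\le1/2$.

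For (b), take any kernel. The law of a query's answer depends only on its input set and the current hidden state. There are fewer than $m$ such pairs, and each gives probability above $1/2$ to at most one answer. So some $j$ has probability at most $1/2$ for every pair. For this $j$, $\Pr(E_j)\le2^{-10\iota}\le e^{-6\iota}$.

*Case 2: we find an $S$-tight set $\mathcal B$.* For a fixed policy and length, the words whose sets all equal $\mathcal R$ form an admissible set. If (c) fails at $(t,s)$, tightness shows that the same exit has probability at least $e^{-2G}(p/2-\rho_S)\ge p/4$ under all of $\mathcal B$. We then add $s$ to $\mathcal R$ and restart with $\mathcal X_0=\mathcal B$. There are fewer than $S$ restarts, so all sets remain large in $\mathcal C$.

If (c) holds, write $f(\theta)$ as a sum over these words, with one extra kernel entry for a terminating step. The words with $\Delta_{\mathcal B}>G$ contribute at most $(H+1)\rho_S$. Every other term varies by a factor of at most $e^{2G}$ on $\mathcal B$, and Lemma 6 approximates it with relative error $e^{-10\iota}$. This proves (d). ∎

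## Appendix B. Upper Bounds

**Proof of Theorem 2.** (i) By Markov's inequality and (1), $\theta^\circ$ belongs to the initial set $\mathcal C$. Consider a batch and a leaf that contains $\theta^\circ$. Condition on the past and on the hidden state $s$ at the start of a round. The leaf has an ancestor built with $s_0=s$, which is chosen with probability $1/J$.

- If that node is a cluster, its exit probability is at most $SHp/2=0.1$. By (d), its policy terminates with probability at least $0.7$ under $\theta^\circ$. By (1), the round terminates with probability at least $1/(2J)$.
- If that node is a challenge, then by (a) and (1) the round records an event on the leaf's path with probability at least $p/(9J)$.

One of these two cases occurs in at least $n_0/2$ rounds. Consider the first $n_0/2$ rounds of each kind. By Azuma's inequality, the leaf is removed with probability at most
$$e^{-\Omega(n_0/J^2)}+(1-p/(9J))^{n_0/2}\le e^{-6\iota}.$$

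Next, apply (b) to $\theta^\star$ at each challenge on the way down from the root. This selects a leaf whose events are recorded with probability at most $e^{-6\iota}$ per round.

Outside these failure events, $\theta^\circ$ is never removed, and every batch with few terminations removes a large subset of $\mathcal C$. Since $\ln|\Theta|=O(\iota)$, there are $\iota^{O(1)}$ such batches. Each other complete batch ends at least $n_0/(8J)$ calls. So $n$ calls take $O(n)+\iota^{O(1)}n_0$ rounds, each of $\tilde O(T)$ steps, and $n_0=\tilde O(T)$. For $n\le K$ this is at most $e^{3\iota}$ rounds. The total failure probability is therefore $O(e^{-3\iota})\le\delta/2$.

(ii) In stage $i=1,2,\dots$, go through all pairs $(S',j)\in\{1,\dots,i\}^2$. For each pair, run a fresh copy of Algorithm 1 for $2^i$ steps, with $S'$ states, $T=2^j$, $K=1$ and $\delta=0.1$. A copy that runs out of models plays arbitrarily.

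Take $j$ with $D\le2^j\le2D$. Once $i\ge\max\{S,j\}$ and $2^i$ exceeds the bound in (i), each stage terminates with probability at least $0.9$. Stage $i$ has at most $i^22^i$ steps. Summing over the stages proves the claim. ∎

**Proof of Theorem 4.** In Stage I, a challenge removes $\theta^\circ$ with probability at most $m(1-p/9)^{\iota^2/p}$. By (b), it removes nothing with probability at most $\lceil\iota^2/p\rceil e^{-6\iota}$. So, with probability at least $1-\delta/4$, Stage I has $\iota^{O(1)}$ iterations, uses $K_1=\tilde O(1/p)$ episodes, and stores a cluster $(\mathcal B,\mathcal R)$ containing $\theta^\circ$.

Under $\theta^\star$, any policy exits $\mathcal R$ within $H$ steps with probability at most $SHp$, by (c) and (1). If $p\le p_\star$, then $\mathcal R$ cannot be exited at all, because $p/2+e^{-7\iota}<p_\star$.

Let $w$ list the monomials of $\theta^\circ$, scaled by $2W$, in the coordinates of this cluster, with zeros elsewhere. The dimension is $\iota^{O(1)}$. By (d) and (1), for every $\pi$,
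$$|\mathbb E^\pi Y-\langle\phi(\pi),w\rangle|\le\eta:=2W\big(SHp\,\mathbf 1\{p>p_\star\}+3e^{-7\iota}\big).$$

We next compare $Y$ with $V^\star$. Consider the policy that, every $2T$ steps up to time $H$, switches to the optimal policy of Assumption 1 for its current posterior. A switch cannot lower the value. Each block of $2T$ steps terminates with probability at least $1/2$, and the value remaining at time $H$ is at most $T$. Hence
$$\max_\pi\mathbb E^\pi Y\ge V^\star-(T+W)2^{-10\iota}\ge V^\star-1/K .$$

By Theorem 2(i), the calls to Algorithm 1 cost at most $W$ each, plus $WT$ in total. In Stage II the cost $W$ is already included in $Y$. Therefore
$$\mathrm{Reg}_K\le(T+2W)K_1+WT+1+\sum_{k\in\text{Stage II}}\Big(\max_\pi\mathbb E^\pi Y-Y_k\Big).$$
Apply Lemma 13 with $R=2W$, and Azuma's inequality. With probability at least $1-\delta$ overall,
$$\mathrm{Reg}_K=\tilde O\big(T/p+T^2+T\sqrt K+T^2pK\,\mathbf 1\{p>p_\star\}\big).$$
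Taking $p=(TK)^{-1/2}$ gives the first bound. If $p=K^{-1/2}$, the last term is at most $T^2/p_\star$, which gives the second. ∎

**Proof of Theorem 5.** Run Algorithm 2 with $p=K^{-1/2}$ and $\delta=1/K$, with two changes. Finish episodes by repeating a fixed action, and let $Y$ be the reward of the first $H$ steps with no penalty.

Every episode has conditional expected regret at most $2R$. This proves the bound when $K<p_\star^{-2}$.

Otherwise $p\le p_\star$, so $\eta\le1/K$. Every policy has $\Pr(\tau>H)\le2^{-10\iota}$, so the reward after step $H$ has second moment $O(T^22^{-10\iota})\le K^{-2}$. Thus $\mathbb E^\pi Y$ is within $1/K$ of the value of $\pi$, and $\mathbb E^\pi Y^2\le4R^2$. Stage I costs $\tilde O(R/p)$. Stage II costs $\tilde O(R\sqrt K)$ by Lemma 13. The failure event costs $O(R)$. ∎

## Appendix C. Lower Bound for Bounded Rank

**Proof of Theorem 3.** Let $\Phi=\{0,\pi/n,\dots,(n-1)\pi/n\}$, with addition modulo $\pi$. The instance depends on a secret $z\in\Phi^m$. Its states are a sink and the pairs $(i,\varphi)\in\{1,\dots,m\}\times\Phi$, where $i$ is the *level*. It starts at $(1,0)$. The actions are:

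- *restart*, which moves to $(1,0)$ from any state;
- *turn*, which adds $\pi/n$ to $\varphi$;
- *try$_j$* for $j\le m$, which sets the angle to $0$. If used at $(j,\varphi)$, it also sends the agent to the sink with probability $\sin^2(\varphi-z_j)$. Otherwise it advances from level $j$ to level $j+1$ with probability $n^{-2}$.

Level $m+1$ is $g$, and only *restart* leaves the sink. Consider the indicator of the sink together with the functions $1,\cos2\varphi,\sin2\varphi$ on each level. They span an invariant space, so the rank is at most $3m+1$.

An informed agent restarts and then, for each $j$ in order, repeats "turn to $z_j$, then try$_j$" $\lceil n^2\ln(2m)\rceil$ times. This terminates with probability at least $1/2$. So $D\le T:=C_mn^3$ for a constant $C_m$.

Now draw $z$ uniformly. There is only one observation, so a deterministic policy is a fixed action sequence. Restarts divide it into attempts, and the angle at each try does not depend on $z$. Within an attempt, the time of entering level $j$ is independent of $z_j$. By Hölder's inequality, for any angles $\varphi_1,\dots,\varphi_r\in\Phi$,
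$$\mathbb E\prod_{l\le r}\cos^2(\varphi_l-z_j)\le\mathbb E\cos^{2r}z_j\le\frac1n+\frac1{\sqrt r}.$$
So, given that level $j$ is entered, it is passed with probability at most
$$\sum_{r\ge1}n^{-2}(1-n^{-2})^{r-1}\Big(\frac1n+\frac1{\sqrt r}\Big)\le\frac4n .$$

Each attempt therefore succeeds with probability at most $(4/n)^m$, and $\Pr(\tau\le N)\le(N+1)(4/n)^m$. Averaging extends this to randomized policies. Hence some $z$ has $\mathbb E[\tau]=\Omega((n/4)^m)\ge c_mT^{m/3}$. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 11.** Let $\lambda_0,\dots,\lambda_n$ be real vectors with $\operatorname{osc}\lambda_0=0$, and let $\Gamma\ge0$. Suppose that for all $i<t$,
$$\max\lambda_t\le\Gamma+\max\Big\{\max\lambda_i,\ \max_{i<l<t}\min\lambda_l\Big\},$$
and that the same holds for $-\lambda$. Then $\operatorname{osc}\lambda_t\le3\Gamma$ for all $t$.

*Proof.* Let $i$ be the last index before $t$ with $\operatorname{osc}\lambda_i\le\Gamma$. Let $t'\in(i,t]$ maximize $\max\lambda_{t'}$. For $i<l<t'$ we have $\min\lambda_l<\max\lambda_{t'}-\Gamma$. So the hypothesis at $t'$ forces $\max\lambda_t\le\max\lambda_{t'}\le\max\lambda_i+\Gamma$. Symmetrically, $\min\lambda_t\ge\min\lambda_i-\Gamma$. ∎

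For a Markov chain $(x_t)$, a *tube* is an event
$$w=\{x_i=x,\ x_t\in U_t\text{ for }i<t<j,\ x_j=y\}.$$
Its inner width is $\max_{i<t<j}|U_t|$, or $0$ if $j=i+1$. We write $P(w)$ for its probability given $x_i=x$.

**Lemma 12.** For each constant $c$ there is a constant $C$ with the following property. Let $P,P'$ be time-varying Markov chains of at most $H$ steps, with at most $S$ states at each time and all transition probabilities at least $\kappa^2$. Suppose corresponding transition probabilities agree within a factor $e^\eta$, where $\eta\le\iota^{-C}$. Then every tube with $\max\{P(w),P'(w)\}\ge e^{-c\iota}$ satisfies
$$|\ln P'(w)-\ln P(w)|\le\iota^C\eta .$$

*Proof.* Interpolate linearly between the transition matrices. At any point of the interpolation, the logarithmic derivative of a path's probability is $2\eta\sum_ty_t$. Here $y_t=y_t(x_{t-1},x_t)\in[-1,1]$ and $\mathbb E[y_t\mid x_{t-1}]=0$. The logarithmic derivative of a tube's probability is $2\eta\,\mathbb E[\sum_{i<t\le j}y_t\mid w]$.

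Let $F_k(h)$ be the largest absolute value of this conditional expectation, over tubes of inner width at most $k$ and probability at least $e^{-h}$. Clearly $F_0\le1$. With $h_0=\ln(H^2/\kappa^2)=O(\iota)$, we claim that
$$F_k(h)\le(h+1)\big(3F_{k-1}(h+h_0)+8\big).\tag{4}$$
This gives $F_S(c\iota+1)=O(\iota^S)$. Integrating from the end at which the tube has probability at least $e^{-c\iota}$ then proves the lemma.

To prove (4), take a tube starting at time $0$, and put $U_0=\{x\}$ and $Y_t=y_1+\dots+y_t$. Call a path *alive at $t$* if it has stayed in the tube through time $t$. Set $\lambda_0=0$ and, for every state $z$,
$$\lambda_t(z)=\mathbb E[Y_t\mid\text{alive at }t-1,\ x_t=z].$$

Fix $i<t<j$ and $z\in U_t$. Condition on being alive at $t$ with $x_t=z$, which has probability at least $\kappa^2e^{-h}$. Classify paths by $(l,x_l)$, where $l$ is the last time in $(i,t)$ at which the path visits a fixed minimizer of $\lambda_l$ on $U_l$, and $l=i$ if there is none. There are at most $2H$ classes.

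Within a class, $Y_l$ has mean $\lambda_l(x_l)$, and the path from $l$ to $t$ is conditioned on a tube of inner width at most $k-1$. If the class has conditional probability at least $H^{-2}$, that tube has probability at least $e^{-h-h_0}$. The remaining classes contribute at most $2$ to the mean of $|Y_t-Y_l|$. The same argument applies with maximizers.

So Lemma 11 applies to the restrictions of $\lambda_t$ to $U_t$, with $\Gamma=F_{k-1}(h+h_0)+2$. Since $|y_t|\le1$, the oscillation of $\lambda_t$ over all states is at most $3\Gamma+2$ for every $t\le j$.

Let $\bar\lambda_t=\mathbb E[Y_t\mid\text{alive at }t]$, and let $q_t$ be the conditional probability of leaving the tube at time $t<j$. Because $y_t$ is centred, $\bar\lambda_{t-1}$ is the mean of $\lambda_t(x_t)$ given that the path is alive at $t-1$. Hence
$$|\bar\lambda_t-\bar\lambda_{t-1}|\le q_t(3\Gamma+2),\qquad|\lambda_j(y)-\bar\lambda_{j-1}|\le3\Gamma+2 .$$
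Finally, $\prod_t(1-q_t)\ge e^{-h}$ gives $\sum_tq_t\le h$. This proves (4). ∎

**Lemma 13.** Consider a finite set of arms with features $\phi(\pi)\in\mathbb R^r$, where $r=\iota^{O(1)}$. Suppose the payoffs have second moment at most $R^2$, and their means $V(\pi)$ are within $\eta$ of a linear function of $\phi(\pi)$. There is an algorithm, given $R$, such that with probability at least $1-e^{-2\iota}$,
$$\sum_{k\le K}\big(\max_\pi V(\pi)-V(\pi_k)\big)=\tilde O(R\sqrt K+\eta K).$$

*Proof.* In phase $i$, take a barycentric spanner of the surviving arms. Estimate each of its means within $\gamma_i=R2^{-i}$ by a median of means, using $O(4^i\iota)$ pulls per arm. There are $O(\iota)$ phases, so all estimates are accurate with the stated probability.

Extend the estimates linearly. The error is at most $r\gamma_i+\eta'$, where $\eta'=(r+1)\eta$. Keep the arms whose estimates are within $2r\gamma_i$ of the best estimate.

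In each phase the best surviving mean falls by at most $2\eta'$. Every survivor of phase $i$ therefore has gap at most $4r\gamma_i+2i\eta'$. Summing over the phases gives $O(r^2\iota R\sqrt K+r\iota\eta K)$. ∎
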